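\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title[The bias of truncated Poisson estimates]{A short proof of the bias bound
for truncated Poisson estimates in continuous time particle filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bound of Jin, Singh and Chopin on the bias caused
by setting negative Poisson estimates to zero, when (a) the latent process is a
Brownian motion; and (b) the intensity is non-negative and Lipschitz. Given the
latent path, the mean of a truncated estimate has a closed form. Convexity and
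the Gaussian moment generating function then bound the bias, with no reference
to the running maximum of the path. For a fixed horizon and step size $\Delta$,
this also improves the bound from order $\Delta^{-1/2}e^{-1/(4\Delta)}$ to order
$\Delta e^{-1/(2\Delta)}$, and we show that the new exponent is optimal. We
recover their bounds on the probability of a negative estimate by a separate
comparison of Gaussian densities.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Cox processes driven by a hidden diffusion are a standard model for arrival
times, for instance those of the photons emitted by a moving molecule
\cite{FPR,JSC}. Their likelihood contains the factor
$\exp(-\int_0^T\lambda(X_t)dt)$, which depends on the whole hidden path and so
cannot be evaluated inside a particle filter.

The Poisson estimator replaces this factor by a random finite product with the
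correct mean. It goes back to Wagner \cite{Wagner}, was developed for diffusions
in \cite{BPRF}, and was generalised and used for particle filtering in
\cite{FPR}. The product can be negative, and is then unusable as a weight; see
\cite{JT} for general obstructions to non-negative unbiased estimation. One
remedy is to simulate bounds on the path \cite{FPR}. Another is to work with the
absolute value and correct for the sign afterwards \cite{Lyne,Quiroz}. One can
also avoid the Poisson estimator by randomising over levels of time
discretisation \cite{AJR}.

Jin, Singh and Chopin \cite{JSC} use one Poisson estimate on each interval of
length $\Delta$ and keep its positive part. Their main guarantee
\cite[Lemma~2]{JSC} is that, for Brownian motion and a Lipschitz intensity, the
resulting bias is exponentially small in $1/\Delta$. Their proof splits the bias
by the Cauchy--Schwarz inequality into a probability and a second moment. The
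probability is handled by a union bound and a tail bound for the running maximum
of Brownian motion. The second moment is dominated by an exponential moment of
the squared running maximum, which is estimated by integrating its tail. A
companion result \cite[Lemma~1]{JSC} bounds the probability of a negative
estimate, through three propositions on the extrema of a Brownian bridge. We
know of no other proofs of these two results.

\subsection{Contributions}
Our main contribution is a direct proof of the bias bound. If $E$ is a Poisson
product, then so is $|E|$. The formula that shows $E$ to be unbiased therefore
also evaluates the mean of $\max\{E,0\}=(E+|E|)/2$ given the path. The answer
involves a time average, and Jensen's inequality reduces the problem to the law
of Brownian motion at a single time. No second moment, maximal inequality or
bound on the probability of a negative estimate is needed. The bound obtained
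implies that of \cite{JSC} over its whole range of parameters, and has twice its
exponential rate.

The ingredients are classical. The formula in question is the generating
functional of a Poisson process \cite{Kingman}, and second moments of Poisson
estimators are computed by conditioning on the path in \cite{BPRF,FPR}. The
comparison of a signed estimate with its absolute value is the basis of
\cite{Lyne}, and is proposed in \cite{JSC} as a way of removing the bias. The
closest calculation we know is in \cite{Quiroz}, where the probability that a
product of Poisson estimates is non-negative is found exactly. What we add is
the use of the exact first absolute moment to control truncation.

We also reprove the companion result, so that both lemmas of \cite{JSC} are
covered. Here we decompose according to the first sampled point outside an
interval, as in the usual proof of L\'evy's inequality, and compare bridges with
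mirror-image endpoints. This is a finite-dimensional form of the reflection
idea, and follows the likelihood ratio method of Siegmund \cite{Siegmund}.

Section~\ref{sec:formulation} fixes the model and the estimator.
Section~\ref{sec:results} states the bounds and discusses them. The proofs are
in the appendices, and use no result from the works cited above.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation}
For real $z$, put $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. We write $\phi_t$
for the $\mathcal{N}(0,t)$ density and $\Phi$ for the standard normal
distribution function. The time average of a function $h$ on $[0,\Delta]$ is
\[
 \avg{h}=\frac1\Delta\int_0^\Delta h(s)\,ds .
\]
An empty product equals one.

\subsection{Model Formulation}
Throughout, $X$ is a one dimensional Brownian motion with $X_0=x_0$, and
$\lambda:\mathbb{R}\to[0,\infty)$ is $l$-Lipschitz with $l>0$. The horizon is
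$T=m\Delta$ for an integer $m\ge1$. For $i=1,\ldots,m$ and $s\in[0,\Delta]$, let
\[
 B_i(s)=X_{(i-1)\Delta+s}-X_{(i-1)\Delta},\qquad
 \Lambda_i=\int_{(i-1)\Delta}^{i\Delta}\lambda(X_t)\,dt,\qquad
 \Lambda=\sum_{i=1}^m\Lambda_i .
\]
The $B_i$ are independent standard Brownian motions on $[0,\Delta]$. The
quantity to be estimated is $\E\{e^{-\Lambda}\}$.

\subsection{The Poisson Estimator}
Fix $\eta>0$. Let $\kappa_i\sim\mathcal{P}o(\eta)$ and
$\tau_{ij}\sim\mathcal{U}(0,\Delta)$ be independent of each other and of $X$.
The estimate of $e^{-\Lambda_i}$ is
\begin{equation}\label{eq:estimator}
\begin{split}
 E_i&=\exp\big(-\Delta\lambda(X_{(i-1)\Delta})\big)
       \prod_{j=1}^{\kappa_i}f_i(\tau_{ij}),\\
 f_i(s)&=1+\frac{\Delta}{\eta}
       \big(\lambda(X_{(i-1)\Delta})-\lambda(X_{(i-1)\Delta+s})\big).
\end{split}
\end{equation}
These variables have the same joint law as the successive outputs of
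\cite[Algorithm~2]{JSC}, which samples $X$ only at the times where it is needed.
The Lipschitz property enters our proofs only through the inequality
\begin{equation}\label{eq:lip}
 f_i(s)\ge 1-\frac{|B_i(s)|}{a},\qquad\text{where } a=\frac{\eta}{\Delta l}.
\end{equation}
The design choice $\eta=\Delta l$ of \cite{JSC} corresponds to $a=1$.

\section{Negative Estimates and their Truncation}\label{sec:results}

\subsection{Negative Poisson Estimate Control}
By \eqref{eq:lip}, a negative estimate requires a sampled point at distance more
than $a$ from the starting point. This leads to the first lemma of \cite{JSC}.

\begin{lemma}\label{lem:prob}
If $a>|x_\Delta-x_0|$, then
\begin{equation}\label{eq:prob}
 \Pr\big(E_1<0\mid\kappa_1>0,\,X_\Delta=x_\Delta\big)
 <2\exp\Big\{-\frac{2a\,(a-|x_\Delta-x_0|)}{\Delta}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prob}.
\end{proof}

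Integrating out the endpoint, as in \cite{JSC}, gives
(see Appendix~\ref{app:avg})
\begin{equation}\label{eq:avg}
 \Pr(E_1<0\mid\kappa_1>0)\le
 2+4\Phi\Big(\frac{2a}{\sqrt\Delta}\Big)-6\Phi\Big(\frac{a}{\sqrt\Delta}\Big).
\end{equation}
Neither \eqref{eq:prob} nor \eqref{eq:avg} is used in our treatment of the bias.

\subsection{Truncation Bias}
Let $A$ be the event that at least one of $E_1,\ldots,E_m$ is negative, and let
\[
 \bias=\E\{E_1^+\cdots E_m^+\}-\E\{e^{-\Lambda}\}
\]
be the bias due to truncation. The following is the main result.

\begin{lemma}\label{lem:bias}
Put $q=2\Delta^2l/a$ and $\rho=\exp(-a^2/(2\Delta))$. If $q\le1$, then
$E_1\cdots E_m$ is integrable with mean $\E\{e^{-\Lambda}\}$, and
\begin{equation}\label{eq:new}
 0\le\bias=-\E\Big\{\I_A\prod_{i=1}^mE_i\Big\}\le(1+q\rho)^m-1 .
\end{equation}
In particular, if $\eta=\Delta l$ and $4\Delta^2l<1$, then
\begin{equation}\label{eq:old}
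 \Big|\E\Big\{\I_A\prod_{i=1}^mE_i\Big\}\Big|
 \le e^{Tl/2}\Big(\frac{1+4\Delta^2l}{1-4\Delta^2l}\Big)^{m/2}
 m^{1/2}\Big[2\exp\Big(-\frac1{2\Delta}\Big)\Big]^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

Inequality \eqref{eq:old} is \cite[Lemma~2]{JSC}. The condition $4\Delta^2l<1$
is implicit there: without it the ratio in \eqref{eq:old} is negative or
undefined, and the integral from which that ratio arises diverges.

For $\eta=\Delta l$ and fixed $T$ and $l$, the upper bound in \eqref{eq:new} is
asymptotic to $2Tl\Delta e^{-1/(2\Delta)}$ as $\Delta\to0$. For example, with
$T=l=1$ and $\Delta=0.01$ it is about $4\times10^{-24}$, while \eqref{eq:old}
gives about $3\times10^{-10}$. No further gain in the exponent is possible.

\begin{proposition}\label{prop:sharp}
Let $\lambda(x)=l|x-x_0|$ and $\eta=\Delta l$, with $T$ and $l$ fixed. Then
$\Delta\log\bias\to-1/2$ as $\Delta=T/m\to0$.
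\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Further comments}
Lemma~\ref{lem:bias} rests on an exact expression for the bias, equation
\eqref{eq:exact} below. Its derivation uses no property of Brownian motion
beyond continuity of the paths. The law of $X$ enters afterwards, through the
independence of increments and one moment generating function. Like the lemmas
of \cite{JSC}, our statements take $\eta$ to be fixed. They do not cover a
filter in which $l$, and hence $\eta$, is estimated from the particles.

\section{Conclusion}
Averaging over the Poisson points before the latent path turns the truncation
bias into an explicit functional of that path, which convexity suffices to
bound. This gives the guarantee of \cite{JSC} by a shorter argument, and
identifies the sign of the bias and its worst-case exponential rate. A natural
next step is to estimate the same functional for other linear Gaussian
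diffusions.

\appendix

\section{Proof of Lemma \ref{lem:prob}}\label{app:prob}
Write $B=B_1$, $b=x_\Delta-x_0$ and $c=2a-|b|$. Condition on $\kappa_1=k\ge1$
and on the sampling times, sorted as $0<s_1<\cdots<s_k<\Delta$; these are
independent of $B$. Let $C_j$ be the event that $j$ is the first index with
$|B(s_j)|>a$, and let $C=\bigcup_jC_j$. By \eqref{eq:lip},
$\{E_1<0\}\subset C$. The Markov property at the fixed times $s_j$ gives, for
the bridge ending at any $y$,
\[
 p(y):=\phi_\Delta(y)\Pr\big(C\mid B(\Delta)=y\big)
 =\sum_{j=1}^k\E\big\{\I_{C_j}\,\phi_{\Delta-s_j}(y-B(s_j))\big\}.
\]
Every $x$ with $|x|>a$ is strictly closer to one of $\pm c$ than to $b$. Indeed,
$|x|-a$ and $a-|b|$ are both positive, so
\[
 \big||x|-c\big|=\big|(|x|-a)-(a-|b|)\big|<|x|-|b|\le|x-b| .
\]
Hence $\phi_t(b-x)<\phi_t(c-x)+\phi_t(-c-x)$ for such $x$ and all $t>0$. Since
$\Pr(C_1)>0$, it follows that
\[
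 p(b)<p(c)+p(-c)\le2\phi_\Delta(c).
\]
Thus $\Pr(C\mid B(\Delta)=b)<2\phi_\Delta(c)/\phi_\Delta(b)
=2\exp\{-2a(a-|b|)/\Delta\}$. Averaging over $k\ge1$ and the sampling times
proves \eqref{eq:prob}.\qed

\section{Averaging the probability bound}\label{app:avg}
Use the bound $2\phi_\Delta(2a-|b|)/\phi_\Delta(b)$ just obtained when $|b|<a$,
and the bound $1$ otherwise. With $u=a/\sqrt\Delta$,
\begin{align*}
 \Pr(E_1<0\mid\kappa_1>0)
 &\le\int_{|b|<a}2\phi_\Delta(2a-|b|)\,db+\int_{|b|\ge a}\phi_\Delta(b)\,db\\
 &=4\big[\Phi(2u)-\Phi(u)\big]+2\big[1-\Phi(u)\big],
\end{align*}
which is \eqref{eq:avg}.\qed

\section{Proof of Lemma \ref{lem:bias}}\label{app:bias}
\emph{Step 1: average over the Poisson points.}
For any bounded measurable $h$,
\[
 \E\Big\{\prod_{j=1}^{\kappa_i}h(\tau_{ij})\Big\}
 =\sum_{k=0}^\infty e^{-\eta}\frac{\eta^k}{k!}\avg{h}^k
 =\exp\big(\eta\avg{h}-\eta\big).
\]
Condition on the path $X$, and apply this to $h=f_i$ and to
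$h=|f_i|=f_i+2f_i^-$. With $D_i=2\eta\avg{f_i^-}\ge0$, definition
\eqref{eq:estimator} gives
\begin{equation}\label{eq:means}
 \E\{E_i\mid X\}=e^{-\Lambda_i},\qquad
 \E\{|E_i|\mid X\}=e^{-\Lambda_i}e^{D_i}.
\end{equation}
The $E_i$ are independent given $X$, and $E_i^+=(E_i+|E_i|)/2$. Therefore
\begin{equation}\label{eq:exact}
 \bias=\E\Big\{e^{-\Lambda}\Big(\prod_{i=1}^m\frac{1+e^{D_i}}{2}-1\Big)\Big\}
 \ge0 .
\end{equation}

\emph{Step 2: average over the path.}
Put $g_i(s)=a(|B_i(s)|-a)/\Delta$. By \eqref{eq:lip},
$f_i^-\le\Delta g_i^+/a^2$, and so $D_i\le q\avg{g_i^+}$. Since $0<q\le1$, we
have $e^{qz^+}\le1+qe^z$ for all real $z$: this is clear for $z\le0$, and for
$z>0$ convexity gives $e^{qz}\le1-q+qe^z$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 e^{D_i}\le\avg{e^{qg_i^+}}\le1+qZ_i,\qquad\text{where } Z_i=\avg{e^{g_i}}.
\end{equation}
Each $Z_i$ is a function of $B_i$ alone, so the $Z_i$ are independent. Moreover
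$\E\{Z_i\}\le2\rho$, because $e^{|z|}\le e^z+e^{-z}$ and the Gaussian moment
generating function give
\[
 \E\{e^{g_i(s)}\}\le2\exp\Big(\frac{a^2s}{2\Delta^2}-\frac{a^2}{\Delta}\Big)
 \le2\rho,\qquad 0\le s\le\Delta .
\]
Substituting $e^{-\Lambda}\le1$ and \eqref{eq:jensen} into \eqref{eq:exact}
yields
\[
 \bias\le\prod_{i=1}^m\Big(1+\frac q2\,\E\{Z_i\}\Big)-1\le(1+q\rho)^m-1 .
\]
In the same way, \eqref{eq:means} and \eqref{eq:jensen} give
$\E\{\prod_i|E_i|\}\le(1+2q\rho)^m$. So $\prod_iE_i$ is integrable, and its mean
is $\E\{e^{-\Lambda}\}$ by \eqref{eq:means}. The identity
$\prod_iE_i^+-\prod_iE_i=-\I_A\prod_iE_i$ now completes the proof of
\eqref{eq:new}.

Finally, let $a=1$ and $2q=4\Delta^2l<1$. The binomial theorem and $\rho\le1$
give
\[
 (1+q\rho)^m-1\le\rho\,(1+q)^m\le\rho^{1/2}\Big(\frac{1+2q}{1-2q}\Big)^{m/2},
\]
where we used $1+q\le1+2q\le(1-2q)^{-1}$. The right side of \eqref{eq:old} is
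the last expression multiplied by $e^{Tl/2}\sqrt{2m}\ge1$.\qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Lemma~\ref{lem:bias} gives $\limsup\Delta\log\bias\le-1/2$. For the lower bound,
put $W_t=X_t-x_0$, so that $f_1(s)=1-|W_s|$. Every factor of the product in
\eqref{eq:exact} is at least one, and the first is at least $1+D_1/2$. Hence
\[
 \bias\ge l\int_0^\Delta\E\big\{e^{-\Lambda}(|W_s|-1)^+\big\}\,ds .
\]
Given $W_s=w\in[1,2]$, each $W_t$ with $t\le T$ is Gaussian with mean in $[0,2]$
and variance at most $T$. So $\E\{\Lambda\mid W_s=w\}\le K:=lT(2+\sqrt T)$, and
$\E\{e^{-\Lambda}\mid W_s=w\}\ge e^{-K}$ by Jensen's inequality. Fix
$\delta\in(0,1/2)$. Keeping only $s\in[(1-\delta)\Delta,\Delta]$ and
$w\in[1+\delta,1+2\delta]$, we obtain
\[
 \bias\ge\frac{l\,e^{-K}\delta^3\Delta}{\sqrt{2\pi\Delta}}
 \exp\Big\{-\frac{(1+2\delta)^2}{2(1-\delta)\Delta}\Big\}.
\]
Letting $\Delta\to0$ and then $\delta\to0$ gives
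$\liminf\Delta\log\bias\ge-1/2$.\qed

\end{document}
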